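# AN EXACT FORMULA FOR THE IMPLICIT BIAS OF DISCRETE HEAVY-BALL AND NESTEROV MOMENTUM IN DIAGONAL LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum changes which interpolator a diagonal linear network learns. Lyu et al. (2025) described this change for continuous approximations of heavy-ball (HB) and Nesterov's method (NAG), assuming convergence and dropping terms of second order in the learning rate $\eta$. We treat the discrete algorithms, with full batches or mini-batches in any order, and drop no terms. The limit minimizes a tilted hyperbolic entropy whose parameters are Fredholm determinants of an explicit operator built from the gradients. This formula holds at every learning rate at which the weights converge to nonzero limits. We prove such convergence for every momentum factor $\mu<1$ under an explicit bound on $\eta/(1-\mu)^2$. For full batches, the bound does not shrink as the initialization tends to zero. Expanding the determinants gives the earlier theorem with a rigorous remainder and shows that its initial-gradient term has no first-order effect. At a fixed effective learning rate and to first order, momentum amplifies the bias due to the mean gradient, preserves the bias due to independent sampling, and suppresses the bias due to reshuffling noise.

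## 1 INTRODUCTION

For an over-parameterized model, the problem $\min_\beta L(\beta)$ has many solutions. The choice that an optimizer makes among them is its *implicit bias*. For diagonal linear networks, gradient flow (GF) chooses the interpolator of least hyperbolic entropy, at a scale $\xi$ set by the initialization (Woodworth et al., 2020).

Theorem 1 of Lyu et al. (2025) extends this description to second-order ODEs that approximate HB and NAG. It reports two effects of momentum. The scale $\xi$ shrinks, which is called *initialization mitigation*, and a linear term involving the initial gradient appears. That theorem assumes convergence and leaves its $\mathcal O(\eta^2)$ terms unbounded. Moreover, the ODEs are justified on finite time intervals, whereas the implicit bias concerns infinite time. We therefore ask:

**(Q):** *Do discrete HB and NAG converge, and exactly which interpolator do they select?*

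**Our contribution.**

- We express the implicit bias of both algorithms exactly through the spectrum of one operator per coordinate. The weights may change sign during training (Theorem 1).
- We prove convergence for every batch order, and expand the bias in a convergent series with error bounds uniform in $\mu$ (Theorem 2). For full batches, the leading term is the mitigation effect of Lyu et al. (Corollary 1).
- We compute the first-order displacement of the limit from the GF trajectory alone, for full batches, independent sampling and random reshuffling (Theorem 3).

**Organization.** Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

### RELATED WORKS

Pesme et al. (2021) found initialization mitigation for stochastic gradient flow. Even et al. (2023) proved convergence and an exact bias formula for discrete gradient descent (GD) and SGD. Sanyal et al. (2026) studied the linear term of that formula.

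The closest work on momentum is Papazov et al. (2024). They identified the parameter $\eta/(1-\mu)^2$ and characterized the limit of the HB flow, assuming boundedness, and of stochastic HB, assuming convergence. Lyu, Zhang et al. (2025) used higher-order continuous models of HB, again assuming convergence. Ghosh et al. (2023) and Cattaneo & Shigida (2025) derived finite-horizon modified losses for momentum, including mini-batch terms. The Appendix gives a closer comparison.

## 2 PRELIMINARIES

**Notations.** Powers, quotients and scalar functions act entrywise on vectors, and $\odot$ is the entrywise product. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Over-parameterized regression.** The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $\chi=\max_{i,j}|x_{ij}|$. We assume that $X\theta=y$ is solvable and fix any solution $\theta^*$. For a nonempty batch $\mathcal B\subseteq\{1,\dots,n\}$, let
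$$L_{\mathcal B}(\theta)=\frac1{2|\mathcal B|}\sum_{i\in\mathcal B}(x_i^T\theta-y_i)^2 .$$
The full-batch loss is $L$. The batch sequence $(\mathcal B_k)_{k\ge0}$ is arbitrary, except that each sample occurs infinitely often.

**Diagonal linear networks.** The weights are $\beta=(u,v)\in\mathbb R^{2d}$ and the predictor is $\theta=u^2-v^2$. We assume that $\beta_0$ has no zero entry, and put $\xi=|u_0\odot v_0|$.

**Heavy-ball and Nesterov's method.** Let $\mu\in[0,1)$. Set $\tau=0$ for HB and $\tau=1$ for NAG. Starting from $p_0=0$,
$$\tilde\beta_k=\beta_k+\tau\mu p_k,\qquad p_{k+1}=\mu p_k-\eta\nabla_\beta L_{\mathcal B_k}(\tilde\beta_k),\qquad \beta_{k+1}=\beta_k+p_{k+1}.\tag{1}$$
Let $\tilde\theta_k$ be the predictor of $\tilde\beta_k$. Write $g_k=\nabla_\theta L_{\mathcal B_k}(\tilde\theta_k)$, with $g_k=0$ for $k<0$. We use
$$\delta=1-\mu,\qquad\gamma=\eta/\delta,\qquad\lambda=\eta/\delta^2,$$
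and call $\gamma$ the effective learning rate. Define
$$K_0=1,\qquad K_l=\mu^{l+\tau}\ \ (l\ge1),\qquad \kappa=1+2\sum_{l\ge1}K_l .$$
Thus $\kappa=(1+\mu)/\delta$ for HB and $\kappa=(1-\mu+2\mu^2)/\delta$ for NAG.

## 3 IMPLICIT BIAS OF DISCRETE HB AND NAG FOR DIAGONAL LINEAR NETS

**Implicit bias of GF.** The hyperbolic entropy is
$$Q_\xi(\theta)=\frac14\sum_{j=1}^d\Big[\theta_j\operatorname{arcsinh}\frac{\theta_j}{2\xi_j}-\sqrt{\theta_j^2+4\xi_j^2}+2\xi_j\Big].$$
The limit $\theta^{\rm GF}$ of GF minimizes $Q_\xi(\theta)+\theta^T\mathcal R^{\rm GF}$ subject to $X\theta=y$, where
$$\mathcal R^{\rm GF}=-\tfrac14\operatorname{arcsinh}\big(\theta_0/(2\xi)\big).$$
Proposition 2 of Lyu et al. prints the opposite sign. The minus sign is needed for an interpolating $\theta_0$ to be its own limit.

### 3.1 IMPLICIT BIAS OF HB AND NAG

Define operators on $\ell^2(\mathbb Z)$, indexed by iteration numbers, by
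$$T_{kl}=\begin{cases}\mu^{(l-k)/2},&k\le l,\\ \mu^{(k-l)/2+\tau},&k>l,\end{cases}\qquad\qquad M_j=2\gamma\operatorname{diag}(g_{k,j})_{k\in\mathbb Z}\;T .$$
For $\mu=0$ we have $T=I$.

**Theorem 1** (Exact implicit bias at any learning rate). *Suppose that the iterates (1) converge to a point $\beta_\infty$ with no zero entry. Then each $M_j$ is Hilbert–Schmidt, and its eigenvalues $\sigma_{j,1},\sigma_{j,2},\dots$, counted with algebraic multiplicity, differ from $\pm1$. Moreover,*
$$\theta_\infty=\arg\min_\theta\ Q_{\bar\xi}(\theta)+\theta^T\mathcal R\quad\text{s.t. }X\theta=y,\tag{2}$$
*where*
$$\bar\xi_j=\xi_j\prod_i|1-\sigma_{j,i}^2|=\xi_j\,|\det(I-M_j^2)|,$$
$$\mathcal R_j=\mathcal R_j^{\rm GF}+\frac14\sum_i\Big(\log\Big|\frac{1+\sigma_{j,i}}{1-\sigma_{j,i}}\Big|-2\operatorname{Re}\sigma_{j,i}\Big).$$
*The eigenvalues satisfy*
$$\sum_i\sigma_{j,i}^2=\Phi_j:=4\gamma^2\sum_{k,l\ge0}K_{|k-l|}\,g_{k,j}\,g_{l,j}.\tag{3}$$
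*For HB they are real, and $|\sigma_{j,i}|\le2\eta\sup_k|g_{k,j}|/(1-\sqrt\mu)^2$.*

**Remark.** For $\mu=0$ the eigenvalues are the numbers $2\eta g_{k,j}$, and we obtain the formula of Even et al. (2023). Momentum replaces these numbers by the spectrum of $M_j$. For HB it follows that $\bar\xi_j\le\xi_j$ whenever
$$\Phi_j\le2\qquad\text{or}\qquad 2\eta\sup_k|g_{k,j}|\le\sqrt2\,(1-\sqrt\mu)^2 .$$
Neither criterion requires the weights to keep their signs. For comparison, a constant gradient $g$ already makes a weight oscillate through zero when $2\eta|g|>(1-\sqrt\mu)^2$.

We next remove the convergence hypothesis. Put
$$S=\|\theta^*\|_1+\|\beta_0\|_2^2,\quad z_{\min}=\min_j\beta_{0,j}^2,\quad \Lambda=1+\log\frac S{z_{\min}},\quad\Lambda_0=1+\log\frac{\|\beta_0\|_2^2}{z_{\min}} .$$
Let $\Lambda_*=\Lambda_0$ if every batch is the full dataset, and $\Lambda_*=\Lambda$ otherwise.

**Theorem 2** (Convergence and expansion to all orders). *Suppose that*
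$$\varepsilon:=\frac{\eta\,\chi^2S\Lambda_*}{(1-\mu)^2}\le c .\tag{4}$$

*(a) No weight changes sign, and $\beta_k$ converges to a point with no zero entry, so Theorem 1 applies. Also $\sum_kL_{\mathcal B_k}(\tilde\theta_k)\le S\Lambda/(4\gamma)$. For full batches, $L(\theta_k)\le CS\Lambda/(\gamma k)$.*

*(b) We have*
$$\log\frac{\xi_j}{\bar\xi_j}=\sum_{r\ge1}\frac{\operatorname{tr}M_j^{2r}}r,\qquad \mathcal R_j-\mathcal R_j^{\rm GF}=\frac12\sum_{r\ge1}\frac{\operatorname{tr}M_j^{2r+1}}{2r+1},$$
*where $|\operatorname{tr}M_j^r|\le(C\varepsilon)^{r-2}\Phi_j$ for $r\ge2$ and $0\le\Phi_j\le4\lambda\chi^2S\Lambda$. In particular,*
$$\Big|\log\frac{\xi_j}{\bar\xi_j}-\Phi_j\Big|\le C\varepsilon^2\Phi_j,\qquad|\mathcal R_j-\mathcal R_j^{\rm GF}|\le C\varepsilon\Phi_j.\tag{5}$$

**Remark.** Condition (4) involves no condition number of $X$. The quantity $\Lambda_0$ is unchanged when $\beta_0$ is rescaled, and equals $1+\log2d$ for a uniform initialization. Hence one full-batch learning rate serves all small initialization scales. For the assertion about signs, the full-batch condition is sharp up to the factor $C\Lambda_0$ (Appendix A.6).

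#### 3.1.1 COMPARISON WITH HB AND NAG FLOW

Lyu et al. obtain the scale $\xi\odot\exp(-\alpha\phi(\infty))$, with $\alpha=\eta\kappa/2$ and $\phi(\infty)=8\delta^{-2}\int_0^\infty(\nabla_\theta L)^2ds$. The discrete counterpart of this integral is $\phi=8\delta^{-2}\eta\sum_kg_k^2$.

**Corollary 1** (Full batches). *Run full-batch HB or NAG under (4).*

*(a) The limit satisfies (2), and for every $j$,*
$$\Big|\log\frac{\xi_j}{\bar\xi_j}-\alpha\phi_j\Big|+|\mathcal R_j-\mathcal R_j^{\rm GF}|\le C\varepsilon^2\Lambda .$$

*(b) Let $u_0=v_0=\sqrt{\xi_0}\,\mathbf 1$, and let $\mathcal I$ be the support of $\theta^*$. Suppose that $\|h_{\mathcal I}\|_1\le c_{\rm ns}\|h_{\mathcal I^c}\|_1$ for all $h\in\ker X$, with $0\le c_{\rm ns}<1$. Then*
$$\|\theta_\infty-\theta^*\|_1\le2d\,\xi_0\,(CS\Lambda_0/\xi_0)^{c_{\rm ns}(1+C\varepsilon)} .$$
*Thus $\theta_\infty\to\theta^*$ as $\xi_0\to0$, at a fixed, sufficiently small learning rate.*

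The initial gradient does not appear in (a). To reconcile this with Lyu et al., note that
$$\operatorname{arcsinh}\big(s+t\sqrt{1+s^2}\big)=\operatorname{arcsinh}s+t+\mathcal O(t^2).$$
Their additional linear term is therefore a multiple of $\nabla L(\theta_0)$, up to $\mathcal O(\eta^2)$. This vector lies in the row space of $X$, so it has the same inner product with every interpolator and cannot move the minimizer.

### 3.2 DYNAMICS OF THE WEIGHTS UNDER HB AND NAG

Let $w_k$ be one entry of $\beta_k$, and write $p_k$ for the matching entry of the momentum. Then (1) reads
$$\tilde w_k=w_k+\tau\mu p_k,\qquad p_{k+1}=\mu p_k+a_k\tilde w_k,\qquad w_{k+1}=w_k+p_{k+1},\tag{6}$$
with $a_k=-2\eta g_{k,j}$ for $w=u_j$ and $a_k=2\eta g_{k,j}$ for $w=v_j$. Given the gradients, this recursion is linear and can be solved. Let $M_j^{(N)}$ be $M_j$ with $g_k$ replaced by zero for $k\ge N$.

**Proposition 1** (The weights are determinants). *For all $\eta$ and $N$,*
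$$w_N+\frac\mu\delta p_N=\begin{cases}w_0\det(I-M_j^{(N)}),&w=u_j,\\ w_0\det(I+M_j^{(N)}),&w=v_j.\end{cases}$$

For convergence we use a second description, as a mirror step with an error of one sign.

**Proposition 2** (Mirror form). *For $w_k\ne0$, put $q_k=p_k/w_k$, $s_k=p_{k+1}/w_k$ and $\hat w_k=w_k\exp(\mu q_k/\delta)$. If $|a_k|,|q_k|\le1/100$, then $w_{k+1}$ has the sign of $w_k$, and*
$$\log\frac{\hat w_{k+1}}{\hat w_k}=\frac{a_k}\delta-e_k,\qquad\frac{s_k^2}{5\delta}\le e_k\le\frac{C(a_k^2+q_k^2)}\delta .$$

### 3.3 EFFECTS OF HYPER-PARAMETERS AND SAMPLING

By (3), momentum acts through correlations between gradients at different iterations. These depend on the sampling scheme. We consider two schemes with batch size $b$.

- *Independent sampling* draws a uniform $b$-subset at each step. The case $b=n$ is full-batch training.
- *Random reshuffling* splits a fresh uniform permutation into $m=n/b\ge2$ batches in each epoch.

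Let $\theta(t)$ be the predictor along the flow $\dot\beta=-\nabla_\beta L$ started at $\beta_0$. With $\mathcal B$ a uniform $b$-subset, put
$$A_j=\int_0^\infty\big(\partial_jL(\theta(t))\big)^2dt,\qquad V_j=\int_0^\infty\operatorname{Var}_{\mathcal B}\big[\partial_jL_{\mathcal B}(\theta(t))\big]dt .$$
Let $\Omega=\operatorname{diag}\big(((\theta^{\rm GF})^2+4\xi^2)^{-1/2}\big)$, and let $\Pi$ be the $\Omega$-orthogonal projection onto $\ker X$.

**Theorem 3** (First-order displacement from GF). *Fix the data, $\beta_0$ and $\mu$, and use the same random batch sequence for every $\eta$. Almost surely, as $\eta\to0$,*
$$\log(\xi/\bar\xi)=4\gamma(\kappa A+\omega V)+o(\gamma),$$
$$\theta_\infty=\theta^{\rm GF}-4\gamma\,\Pi\big[\theta^{\rm GF}\odot(\kappa A+\omega V)\big]+o(\gamma).$$
*Here $\omega=1$ for independent sampling, while for random reshuffling*
$$\omega=\frac2{m(m-1)}\sum_{l=1}^{m-1}(m-l)(1-\mu^{l+\tau})\le m(1-\mu).$$

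**Remark.** At fixed $\gamma$, momentum multiplies the mean-gradient term by $\kappa$. In particular, full-batch momentum agrees to first order with GD at learning rate $\kappa\gamma$. The noise term is unchanged under independent sampling. Under reshuffling, its coefficient falls from $1$ to $0$ as $\mu$ rises from $0$ to $1$.

Mitigation can itself harm sparse recovery, as Even et al. (2023) observed for GD. Take $n=1$, $x_1=(2,1)$, $y_1>0$ and $u_0=v_0=\sqrt{\xi_0}\,\mathbf 1$. Then $\theta^{\rm GF}=2\xi_0(\sinh2\nu,\sinh\nu)$ for some $\nu>0$, and $A$ is a positive multiple of $(4,1)$. The kernel of $X$ is spanned by $h=(-1,2)$, and $h^T\Omega(\theta^{\rm GF}\odot A)$ has the sign of $2\tanh\nu-4\tanh2\nu<0$. So the first-order displacement is a positive multiple of $\kappa h$. It points directly away from the sparse $\ell_1$ minimizer $(y_1/2,0)$.

## 4 CONCLUSION

We have determined the implicit bias of discrete HB and NAG on diagonal linear networks exactly, and proved convergence for every batch order in an explicit range of learning rates. Three limitations remain. Outside (4), convergence to nonzero weights is a hypothesis of Theorem 1. For mini-batches, (4) depends logarithmically on the initialization scale. Finally, Theorem 3 is asymptotic at fixed $\mu$ and $\beta_0$.

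# APPENDIX

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to Papazov et al. (2024).** They already show that convergent stochastic HB solves a problem of the form (2). Their parameters are sums over ratios of consecutive weights, and they deduce mitigation when no weight changes sign. For HB, the identity in Proposition 2 is a form of their identity. What we add is the solution in terms of the gradients, the mitigation criteria that allow sign changes, the convergence proof, the expansions, and the treatment of NAG.

**Comparison to Even et al. (2023).** Their results concern $\mu=0$, and their convergence theorem uses independent batches. We follow their strategy of treating the iteration as a perturbed mirror descent. Our proof must also control the memory uniformly in $\mu$ and handle arbitrary orders. For full batches, it also removes the dependence on the smallness of the initialization.

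**Comparison to work on modified losses.** The amplification factor $\kappa$ appears in Ghosh et al. (2023) for HB, and in the coefficient $\alpha$ of Lyu et al. for both methods. The value $\omega=1$ agrees with the known small-step equivalence of SGD with and without momentum (see Smith et al., 2020). Theorem 3 concerns the final iterate after infinite training time.

**Other borrowed ideas.** Writing the solution of a second-order linear equation as a Fredholm determinant goes back to Jost & Pais (1951). The trapping argument in Step 4 of A.3 is standard for unrestricted projection methods (see Bauschke & Borwein, 1997). The null space argument in A.4 is of the kind used by Matt & Stöger (2025) and Sanyal et al. (2026).

## A PROOFS FOR SECTION 3

**Proof sketch.** We first prove the two propositions. Passing to the limit in Proposition 1 gives Theorem 1. Proposition 2 gives a relative entropy inequality, from which Theorem 2 follows. The same inequality controls the tail of training in Theorem 3.

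We use the following facts from Simon (2005, Chapters 3 and 9). Let $M$ be Hilbert–Schmidt, with eigenvalues $\sigma_i$.

1. We have $\sum_i|\sigma_i|^2<\infty$, and $\operatorname{tr}M^r=\sum_i\sigma_i^r$ for $r\ge2$.
2. The function $\det_2(I+M)=\prod_i(1+\sigma_i)e^{-\sigma_i}$ is continuous in the Hilbert–Schmidt norm.
3. If $M$ has finite rank, then $\det(I+M)=e^{\operatorname{tr}M}\det_2(I+M)$.

### A.1 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Put $f_k=a_k\tilde w_k/\delta$ and $\bar w_k=w_k+\mu p_k/\delta$. From (6),
$$\bar w_{k+1}-\bar w_k=f_k,\qquad p_k=\delta\sum_{l<k}\mu^{k-1-l}f_l,\qquad\tilde w_k=\bar w_k-\mu^{1+\tau}p_k/\delta .$$
Hence $\tilde w_k=w_0+\sum_{l<k}(1-K_{k-l})f_l$.

On the indices $0,\dots,N-1$, let $Y=\operatorname{diag}(a_k/\delta)$. Let $J$ be strictly lower triangular, with $J_{kl}=1-K_{k-l}$ for $k>l$. Then $f=Y(w_0\mathbf 1+Jf)$ and $\det(I-YJ)=1$. The matrix determinant lemma gives
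$$\bar w_N=w_0\big(1+\mathbf 1^T(I-YJ)^{-1}Y\mathbf 1\big)=w_0\det\big(I+Y(\mathbf 1\mathbf 1^T-J)\big).$$
The $(k,l)$ entry of $\mathbf 1\mathbf 1^T-J$ is $1$ for $k\le l$ and $K_{k-l}$ for $k>l$. For $\mu>0$, multiplying this entry by $\mu^{(l-k)/2}$ gives $T_{kl}$. This operation is a diagonal similarity and fixes $Y$, so it preserves the determinant. The case $\mu=0$ follows by continuity.

Finally, $M_j^{(N)}$ vanishes outside rows $0,\dots,N-1$. So $\det(I\mp M_j^{(N)})$ is the determinant of the corresponding $N\times N$ block. $\square$

*Proof of Proposition 2.* Omit the index $k$. By (6),
$$s=\mu q+a(1+\tau\mu q),\qquad w_{k+1}=(1+s)w_k,\qquad q_{k+1}=\frac s{1+s}.\tag{7}$$
Thus $|s|\le0.021$, and the sign is preserved. We have
$$\log(\hat w_{k+1}/\hat w_k)=\log(1+s)+\mu(q_{k+1}-q)/\delta .$$
Substituting $\mu q=s-a-\tau\mu qa$ gives the claimed identity, with
$$e=s-\log(1+s)+\frac\mu\delta\,\frac{s^2}{1+s}-\frac{\tau\mu qa}\delta .$$
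The upper bound on $e$ follows at once.

Without its last term, $e$ is at least $0.49s^2(1+\mu/\delta)=0.49s^2/\delta$. The last term is negative only if $\tau=1$ and $\mu qa>0$. In that case $|s|\ge0.99(|a|+\mu|q|)$, so $\mu qa\le0.26s^2$. This proves the lower bound. $\square$

### A.2 PROOF OF THEOREM 1

**Interpolation.** We have $p_k\to0$ and $\tilde w_k\to w_\infty\ne0$, so (6) gives $g_k\to0$. Each sample lies in some batch $\mathcal B$ that is used infinitely often, and for this batch $\nabla L_{\mathcal B}(\theta_\infty)=0$. Since $L_{\mathcal B}$ is convex with minimum zero, $X\theta_\infty=y$.

**Square summability.** Proposition 2 applies for all large $k$. The values of $a_k$ for $u_j$ and $v_j$ are opposite. So at each such step, $\log|\hat u_{k,j}\hat v_{k,j}|$ decreases by the sum of the two errors $e_k$. This logarithm converges, whence $\sum s_k^2<\infty$. By (7), $(q_k)$ and $(a_k)$ are square summable too. Since $T$ is bounded, $M_j$ is Hilbert–Schmidt and $M_j^{(N)}\to M_j$ in that norm.

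**The formulas.** Put $d_j^\pm=\det_2(I\pm M_j)$. Multiply the two identities of Proposition 1. The traces in Fact 3 cancel, and letting $N\to\infty$ gives
$$|u_{\infty,j}v_{\infty,j}|=\xi_j|d_j^+d_j^-|=\bar\xi_j .$$
In particular $d_j^\pm\ne0$, so no eigenvalue equals $\pm1$. Dividing the two identities instead gives
$$\log\Big|\frac{u_{\infty,j}}{v_{\infty,j}}\Big|-\log\Big|\frac{u_{0,j}}{v_{0,j}}\Big|+\log\Big|\frac{d_j^+}{d_j^-}\Big|=-\lim_{N\to\infty}4\gamma\sum_{k<N}g_{k,j},$$
including the existence of the limit.

For nonzero scalars, $\log|u/v|=\operatorname{arcsinh}\big((u^2-v^2)/(2|uv|)\big)$. The left side is therefore $4(\nabla Q_{\bar\xi}(\theta_\infty)+\mathcal R)_j$. Every $g_k$ lies in the row space of $X$, and hence so does $\nabla Q_{\bar\xi}(\theta_\infty)+\mathcal R$. This is the optimality condition of the strictly convex problem (2). Equation (3) follows from Fact 1 and $T_{kl}T_{lk}=K_{|k-l|}$.

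**The spectrum.** Let $T_0=(\mu^{|k-l|/2})_{k,l\in\mathbb Z}$. This convolution operator has symbol $\delta/|1-\sqrt\mu e^{it}|^2$. It is thus positive and invertible, with
$$\|T_0\|=\delta/(1-\sqrt\mu)^2\le4/\delta .$$
Comparing entries shows that $T=T_0W$. Here $W=I$ for HB and $W=(1+\mu)I-\sqrt\mu\,U$ for NAG, where $U$ is the shift $U_{kl}=\mathbf 1_{k=l+1}$. The operator $W$ commutes with $T_0$, and $\|W\|\le3$. Therefore
$$T_0^{1/2}M_jT_0^{-1/2}=H_jW,\qquad H_j=2\gamma\,T_0^{1/2}\operatorname{diag}(g_{k,j})\,T_0^{1/2}.\tag{8}$$
The operator $H_j$ is self-adjoint, with norm at most $2\gamma\|T_0\|\sup_k|g_{k,j}|$. This proves the assertions for HB. $\square$

### A.3 PROOF OF THEOREM 2

Flipping the sign of an initial weight flips that weight at all times and leaves the predictors unchanged. So assume $\beta_0>0$.

We now regard $a_k,q_k,s_k,e_k$ as vectors in $\mathbb R^{2d}$. Let $\hat\beta_k$ have entries $\hat w_k$, and put
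$$z_k=\beta_k^2,\quad\tilde z_k=\tilde\beta_k^2,\quad\hat z_k=\hat\beta_k^2,\quad\bar g_k=(g_k,-g_k),\quad\bar x_i=(x_i,-x_i),$$
$$\bar q_k=\|q_k\|_\infty,\qquad\rho_k=\sqrt{2L_{\mathcal B_k}(\tilde\theta_k)},\qquad P_N=\sum_{k\le N}\rho_k^2 .$$
A vector $\zeta\in\mathbb R^{2d}_{\ge0}$ *fits* $\mathcal B$ if $\bar x_i^T\zeta=y_i$ for all $i\in\mathcal B$. The vector $z^*=(\theta^*_+,\theta^*_-)$ of positive and negative parts fits every batch. We use the relative entropy
$$D(\zeta,z)=\sum_j\big(\zeta_j\log(\zeta_j/z_j)-\zeta_j+z_j\big)\ge0 .$$

Let $B=C_0S\Lambda_*$, where the absolute constant $C_0\ge3$ is chosen in Step 3. Let $\varepsilon_1=\lambda\chi^2B=C_0\varepsilon$. Steps 1–3 need only $B\ge S$ and that $\varepsilon_1$ is below an absolute constant. Their constants do not depend on $C_0$, so we may choose $C_0$ first and then $c$ in (4).

We prove by induction that
$$\beta_k>0,\qquad\bar q_k\le24\varepsilon_1\delta,\qquad\|\hat z_k\|_1\le B.\tag{9}$$
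This holds for $k=0$. Assume it for all $k\le N$.

**Step 1: the momentum.** For $k\le N$, the definitions give, entrywise,
$$|z_k-\hat z_k|+|z_k-\tilde z_k|\le Cz_k\odot|q_k|/\delta.\tag{10}$$
Hence $\|z_k\|_1,\|\tilde z_k\|_1\le2B$. Since $|y_i|\le\chi B$, we obtain
$$\|g_k\|_\infty\le\chi\rho_k\le3\chi^2B,\qquad\|a_k\|_\infty\le2\eta\chi\rho_k\le6\varepsilon_1\delta^2.\tag{11}$$
Proposition 2 applies, so $\beta_{N+1}>0$. By (7), $\|s_k\|_\infty\le36\varepsilon_1\delta$, and
$$\bar q_{k+1}\le\frac{\mu\bar q_k+(1+\bar q_k)\|a_k\|_\infty}{1-36\varepsilon_1\delta}\le(1-\delta/2)\bar q_k+2\|a_k\|_\infty .$$
This gives $\bar q_{N+1}\le24\varepsilon_1\delta$, so (10) also holds at $N+1$. Young's convolution inequality and Proposition 2 then yield
$$\sum_{k\le N+1}\bar q_k^2\le64\gamma^2\chi^2P_N,\qquad\sum_{k\le N}\|e_k\|_\infty\le C\lambda\chi^2\gamma P_N.\tag{12}$$

**Step 2: the entropy inequality.** Proposition 2 states that
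$$\log\hat z_{k+1}=\log\hat z_k-4\gamma\bar g_k-2e_k,\qquad e_k\ge0.\tag{13}$$
Using $\exp(t)\le1+t+t^2$ for $|t|\le1$, we get
$$D(\zeta,\hat z_{k+1})-D(\zeta,\hat z_k)\le-4\gamma\langle\bar g_k,\hat z_k-\zeta\rangle+16\gamma^2\chi^2B\rho_k^2+2\langle\zeta,e_k\rangle .$$
If $\zeta$ fits $\mathcal B_k$, then $\langle\bar g_k,\tilde z_k-\zeta\rangle=\rho_k^2$. By (10) and (11), such a $\zeta$ satisfies
$$D(\zeta,\hat z_{k+1})-D(\zeta,\hat z_k)\le-4\gamma\rho_k^2+\Gamma_k(\zeta),\tag{14}$$
where
$$\Gamma_k(\zeta)=CB(\lambda\chi\rho_k\bar q_k+\gamma^2\chi^2\rho_k^2)+2\|\zeta\|_1\|e_k\|_\infty .$$
Cauchy–Schwarz and (12) give
$$\sum_{k\le N}\Gamma_k(\zeta)\le C\lambda\chi^2(B+\|\zeta\|_1)\,\gamma P_N.\tag{15}$$
For $\zeta=z^*$, this is at most $2\gamma P_N$. Summing (14) therefore gives
$$D(z^*,\hat z_{N+1})+2\gamma P_N\le D(z^*,z_0)\le S\Lambda-\|z^*\|_1 .$$
In particular,
$$\gamma P_N\le S\Lambda/2,\qquad\sum_{k\le N}\|e_k\|_\infty\le C\varepsilon_1\Lambda.\tag{16}$$
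From $D(z^*,z/2)\ge0$ we have $D(z^*,z)\ge\|z\|_1/2-\|z^*\|_1$. Hence $\|\hat z_{N+1}\|_1\le2S\Lambda$, which closes the induction when $\Lambda_*=\Lambda$.

**Step 3: a scale-free bound for full batches.** By (13), $\|\hat z_{N+1}\|_1\le2B$. So for $k\le N+1$, both $\beta_k$ and $\tilde\beta_k$ lie in the ball $\|\beta\|_2^2\le4B$. The Hessian of $F(\beta)=L(u^2-v^2)$ is
$$2\operatorname{diag}(\nabla L,-\nabla L)+\frac4n\sum_i(\bar x_i\odot\beta)(\bar x_i\odot\beta)^T .$$
On this ball its norm is at most $\ell_F=26\chi^2B$, and $\eta\ell_F\le\delta/2$. Since $\eta\nabla F(\tilde\beta_k)=\mu p_k-p_{k+1}$,
$$\begin{aligned}F(\beta_{k+1})-F(\beta_k)&\le\langle\nabla F(\tilde\beta_k),p_{k+1}\rangle+\ell_F\|p_k\|_2\|p_{k+1}\|_2+\tfrac{\ell_F}2\|p_{k+1}\|_2^2\\&\le\frac{\mu+\eta\ell_F}{2\eta}\|p_k\|_2^2-\frac{2-\mu-2\eta\ell_F}{2\eta}\|p_{k+1}\|_2^2 .\end{aligned}$$
Thus the energy $\mathcal E_k=F(\beta_k)+\|p_k\|_2^2/(2\eta)$ is nonincreasing up to time $N+1$.

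As a function of $z$, $\sqrt{2L}$ is $\chi$-Lipschitz in the $\ell_1$ norm. The right side of (10) has $\ell_1$ norm at most $C\sqrt B\|p_k\|_2/\delta$. So the values of $\sqrt{2L}$ at $z_k,\tilde z_k,\hat z_k$ differ by at most $C\sqrt{\varepsilon_1/\eta}\,\|p_k\|_2$. Writing $\hat\rho$ for its value at $\hat z:=\hat z_{N+1}$, we obtain
$$\hat\rho^2\le C\mathcal E_{N+1},\qquad\mathcal E_k\le C(\rho_k^2+\|p_k\|_2^2/\eta).$$
By (12), $\sum_{k\le N}\|p_k\|_2^2/\eta\le C\varepsilon_1P_N$. Monotonicity of the energy now gives
$$(N+1)\hat\rho^2\le C(N+1)\mathcal E_{N+1}\le CP_N.\tag{17}$$

Put $\bar\nu=-4\gamma\sum_{k\le N}\bar g_k$. By (13), $\bar\nu=\log(\hat z/z_0)+2\sum_{k\le N}e_k$. By Cauchy–Schwarz, (16) and (17),
$$\langle\bar\nu,\hat z-z^*\rangle\le4\gamma\hat\rho\sum_{k\le N}\rho_k\le4\gamma\hat\rho\sqrt{(N+1)P_N}\le CS\Lambda .$$
Let $Z=\|\hat z\|_1$, and suppose that $Z\ge3S$. Then $t=\log(Z/\|z_0\|_1)\ge1$, and
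$$\Lambda\le\log(Z/z_{\min})=t+\Lambda_0-1\le t\Lambda_0 .$$
The log-sum inequality, $e_k\ge0$ and (16) give
$$Zt\le\langle\hat z,\log(\hat z/z_0)\rangle\le\langle\hat z,\bar\nu\rangle\le\langle z^*,\bar\nu\rangle+CS\Lambda\le S\log\frac Z{z_{\min}}+CS\Lambda\le CS\,t\Lambda_0 .$$
So $Z\le CS\Lambda_0$ in every case. Taking $C_0$ at least this constant closes the induction. The loss bounds in (a) follow from (16) and (17).

**Step 4: convergence.** By (12), (15) and (16), the sequences $\rho_k^2$, $\bar q_k^2$, $\|e_k\|_\infty$ and $\Gamma_k(\zeta)$ are summable. By (13), the products $\hat u_{k,j}\hat v_{k,j}$ stay bounded away from zero. The bounded sequence $\hat z_k$ therefore has a cluster point $\zeta>0$.

There are finitely many possible batches, $\rho_k\to0$, and $\tilde z_k-\hat z_k\to0$. Hence there exist $\varsigma_0>0$ and $k_0$ such that $\zeta$ fits $\mathcal B_k$ whenever $k\ge k_0$ and $D(\zeta,\hat z_k)<\varsigma_0$.

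Given $0<\varsigma<\varsigma_0$, choose $k_1\ge k_0$ with
$$D(\zeta,\hat z_{k_1})+\sum_{k\ge k_1}\Gamma_k(\zeta)<\varsigma .$$
By induction, (14) applies at every $k\ge k_1$ and keeps $D(\zeta,\hat z_k)<\varsigma$. Thus $\hat z_k\to\zeta$ and $\beta_k\to\sqrt\zeta$. This proves (a).

**Step 5: the series.** By (8) and (11), $\|H_j\|\le24\varepsilon_1$. With $\Phi_j^0=4\gamma^2\sum_kg_{k,j}^2$, we also have
$$\|H_j\|_{\rm HS}^2=4\gamma^2\sum_{k,l}\mu^{|k-l|}g_{k,j}g_{l,j}\le2\Phi_j^0/\delta .$$
For HB, $\Phi_j=\|H_j\|_{\rm HS}^2$. For NAG,
$$\Phi_j=\delta\Phi_j^0+\mu\|H_j\|_{\rm HS}^2\ge(\delta^2/2+\mu)\|H_j\|_{\rm HS}^2\ge\tfrac12\|H_j\|_{\rm HS}^2 .$$
In both cases $\operatorname{tr}M_j^2=\Phi_j\ge0$, and for $r\ge3$,
$$|\operatorname{tr}M_j^r|\le\|H_jW\|^{r-2}\|H_jW\|_{\rm HS}^2\le18(72\varepsilon_1)^{r-2}\Phi_j .$$
All eigenvalues have modulus at most $72\varepsilon_1\le1/2$. Expanding the logarithms in Theorem 1 and using Fact 1 gives both series, and then (5). Finally, $\Phi_j\le\kappa\Phi_j^0\le4\lambda\chi^2S\Lambda$, by $\kappa\le2/\delta$, (11) and (16). $\square$

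### A.4 PROOF OF COROLLARY 1

(a) Since $\Phi_j\le4\varepsilon\Lambda$, by (5) it suffices to bound
$$\alpha\phi_j-\Phi_j=4\gamma^2\sum_{l\ge1}K_l\sum_{k\in\mathbb Z}(g_{k+l,j}-g_{k,j})^2 .$$
For each $l$, the terms with $k<0$ sum to at most $9l\chi^4B^2$. The terms with $k\ge0$ sum to at most $l^2\sum_{k\ge0}\|g_{k+1}-g_k\|_\infty^2$.

By (7), each ratio $\tilde w_{k+1}/\tilde w_k$ differs from $1$ by at most $C(\bar q_k+\bar q_{k+1})$. For full batches, this gives
$$\|g_{k+1}-g_k\|_\infty\le\chi^2\|\tilde z_{k+1}-\tilde z_k\|_1\le C\chi^2B(\bar q_k+\bar q_{k+1}).$$
Now use (12), (16), $\sum_llK_l\le\delta^{-2}$ and $\sum_ll^2K_l\le2\delta^{-3}$. We get
$$0\le\alpha\phi_j-\Phi_j\le C\lambda^2\chi^4B^2+C\lambda^3\chi^6B^2S\Lambda\le C\varepsilon^2\Lambda .$$

(b) The series $\nu=-4\gamma\sum_kg_k$ converges by A.2, and $\nu$ lies in the row space of $X$. By (13) and (16),
$$\nu_j-\log(u_{\infty,j}^2/\xi_0)\in[0,C\varepsilon\Lambda],\qquad-\nu_j-\log(v_{\infty,j}^2/\xi_0)\in[0,C\varepsilon\Lambda].$$
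Since $\Lambda\le\log(B/\xi_0)$, it follows that
$$\|\nu\|_\infty\le(1+C\varepsilon)\log(B/\xi_0),\qquad\nu_j\theta_{\infty,j}\ge|\theta_{\infty,j}|\log(|\theta_{\infty,j}|/\xi_0).$$
Let $h=\theta_\infty-\theta^*\in\ker X$ and $t=\|h_{\mathcal I^c}\|_1$. The log-sum inequality and $\nu^Th=0$ give
$$t\log\frac t{d\xi_0}\le\nu_{\mathcal I^c}^Th_{\mathcal I^c}=-\nu_{\mathcal I}^Th_{\mathcal I}\le c_{\rm ns}\,t\,(1+C\varepsilon)\log\frac B{\xi_0}.$$
Solve for $t$ and use $\|h\|_1\le2t$. $\square$

### A.5 PROOF OF THEOREM 3

In this proof, $\mathcal O$-constants may depend on the data, $\beta_0$ and $\mu$. Condition (4) holds for all small $\eta$.

**The flow.** Along GF, $z(t)=\beta(t)^2$ solves
$$\tfrac d{dt}\log z=-4(\nabla L,-\nabla L).\tag{18}$$
Hence $u\odot v$ is constant, and $\frac d{dt}D(\zeta,z(t))=-8L(\theta(t))$ for every $\zeta$ that fits all samples. It follows that $\int_0^\infty L\,dt<\infty$, so $A$ and $V$ are finite. It also follows that $z(t)$ stays in a compact subset of the positive orthant. Some cluster point $z^{\rm GF}$ therefore fits all samples. Taking $\zeta=z^{\rm GF}$ shows that $z(t)\to z^{\rm GF}$.

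**The sampling averages.** Let $\pi_k\in\mathbb R^n$ be the uniform probability vector on $\mathcal B_k$. Write $\bar\pi=\mathbf 1/n$ for its mean and $\Sigma$ for its covariance. By the strong law for finitely dependent sequences, almost surely and for all $l\ge0$,
$$\frac1N\sum_{k<N}\pi_k\to\bar\pi,\qquad\frac1N\sum_{k<N}\pi_k\pi_{k+l}^T\to\bar\pi\bar\pi^T+c_l\Sigma.\tag{19}$$
Here $c_0=1$. Under independent sampling, $c_l=0$ for $l\ge1$.

Under reshuffling, the centered vectors of one epoch are exchangeable and sum to zero. Two distinct ones therefore have cross-covariance $-\Sigma/(m-1)$. A fraction $(m-l)_+/m$ of the pairs $(k,k+l)$ lie in one epoch, so $c_l=-(m-l)_+/(m(m-1))$ for $l\ge1$.

In both cases $1+2\sum_{l\ge1}K_lc_l=\omega$. Fix a batch sequence satisfying (19).

**Finite horizons.** If a bounded sequence $(b_k)$ has Cesàro limit $\bar b$, and $f$ is continuous, then
$$\gamma\sum_{k\gamma<t_1}b_kf(k\gamma)\to\bar b\int_0^{t_1}f\,dt\qquad(\gamma\to0).\tag{20}$$
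This holds for step functions, and extends by uniform approximation.

By (9)–(11) and Proposition 2, $e_k=\mathcal O(\gamma^2)$ and $\tilde z_k-\hat z_k=\mathcal O(\gamma)$, uniformly in $k$. By (13), the piecewise linear curves through the points $(k\gamma,\log\hat z_k)$ are uniformly Lipschitz. By (19) and (20), each of their locally uniform limits solves (18). Arzelà–Ascoli and uniqueness for (18) show that the curves converge to $\log z(t)$.

Let $G_j(t)\in\mathbb R^n$ have entries $(x_i^T\theta(t)-y_i)x_{ij}$. Then $g_{k,j}=\pi_k^TG_j(k\gamma)+o(1)$, uniformly for bounded $k\gamma$.

**The tail.** Sum (14) with $\zeta=z^{\rm GF}$ over $k\gamma\ge t_1$. By (15) and (16), the errors total $\mathcal O(\gamma)$. Hence
$$\limsup_{\gamma\to0}\Big[D(z^{\rm GF},z_\infty)+4\gamma\sum_{k\gamma\ge t_1}\rho_k^2\Big]\le D(z^{\rm GF},z(t_1)).$$
The right side tends to zero as $t_1\to\infty$. Thus $\theta_\infty\to\theta^{\rm GF}$. Combining this tail bound with (11), (19) and (20), we find for each $l\ge0$ that
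$$\gamma\sum_{k\ge0}g_{k,j}g_{k+l,j}\to\int_0^\infty G_j^T(\bar\pi\bar\pi^T+c_l\Sigma)G_j\,dt=A_j+c_lV_j .$$
The left side is at most $\chi^2S\Lambda/2$ in absolute value, for all $l$. Dominated convergence in (3) gives $\Phi_j/(4\gamma)\to\kappa A_j+\omega V_j$. By (5), the first expansion follows, and $\mathcal R=\mathcal R^{\rm GF}+\mathcal O(\gamma^2)$.

**The minimizer.** Put $\Delta=\theta_\infty-\theta^{\rm GF}\in\ker X$ and $\psi=\log(\xi/\bar\xi)=\mathcal O(\gamma)$. Subtract the optimality condition of GF from that of (2). Taylor expansion shows that the row space of $X$ contains a vector of the form
$$\Omega(\Delta+\theta^{\rm GF}\odot\psi)+\mathcal O(\|\Delta\|_2^2+\gamma^2).$$
The map $\Pi\Omega^{-1}$ annihilates the row space. Therefore
$$\Delta=-\Pi(\theta^{\rm GF}\odot\psi)+\mathcal O(\|\Delta\|_2^2+\gamma^2).$$
Since $\Delta\to0$, we get $\Delta=\mathcal O(\gamma)$, and the second expansion follows.

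Finally, $1-\mu^{l+\tau}\le m(1-\mu)$ for $l<m$, which gives the bound on $\omega$. $\square$

### A.6 SHARPNESS OF THE LEARNING RATE CONDITION

Use full batches and the initialization $t\beta_0$, with $\beta_0>0$. Suppose that
$$(1-\mu)^2<a:=2\eta\|X^Ty\|_\infty/n<1 .$$
As $t\to0$, we have $g_k\to-X^Ty/n$ for each fixed $k$. So one of the weights, divided by $t$, converges to a solution of (6) with $a_k\equiv-a$. The characteristic polynomial of that recursion is
$$r^2-(1+\mu-a)r+\mu\quad\text{(HB)},\qquad r^2-(1-a)\big((1+\mu)r-\mu\big)\quad\text{(NAG)}.$$
Its roots are non-real when $(1-\sqrt\mu)^2<a<1$ for HB, and when $(1-\mu)^2/(1+\mu)^2<a<1$ for NAG. Both conditions hold. A nonzero real solution then takes a negative value, so this weight changes sign for all small $t$.

If $n=1$ and $\theta^*$ has least $\ell_1$ norm, then $a=2\eta\chi^2\|\theta^*\|_1$, and $S\to\|\theta^*\|_1$ as $t\to0$. The sign assertion of Theorem 2 can therefore fail as soon as $\lambda\chi^2S$ exceeds $1/2$, while Theorem 2 proves it for $\lambda\chi^2S\le c/\Lambda_0$.
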